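# Label Noise Gives Support Vector Machines Small Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge loss has no small coresets in the worst case. We show that a little randomness in the labels removes this obstruction for every set of feature vectors, with no normalization and no restriction on the classifier. If the labels of arbitrary points in $\mathbb R^d$ are flipped independently with probability $\eta\le1/2$, the expected total sensitivity of the Support Vector Machine (SVM) objective is at most $(d+1)/\eta$. This is sharp up to a factor of about two. We also construct, without reading the labels, an $\varepsilon$-coreset of size $O\big(\frac{d}{\eta\varepsilon^2}\log\frac{d}{\eta\delta}\big)$ with failure probability $\delta$. Unless $\eta$ is superpolynomially small in $d/\delta$, this matches up to a constant the number of labels that any algorithm must read when the noise rate is at least $\eta$.

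## 1 Introduction

Baykal, Liebenwein and Schwarting [1] construct SVM coresets of polylogarithmic size for normalized, centered data. Their guarantee covers the classifiers with norm at most $\log n$ and total hinge loss at least $n/\log n$. They justify the last restriction on the ground that large data sets are rarely separable, and a footnote proposes to relax it by a probabilistic argument that uses centering. Centering alone cannot do this, since adding $(-x,-y)$ for every point $(x,y)$ centers any data set and merely doubles its loss. A common cause of non-separability, however, is label noise. We therefore ask: *does label noise by itself guarantee small coresets, for all classifiers and for adversarial features?*

We answer yes, in three parts.

- **Sensitivity.** For every point set and every distribution of its labels, $\mathbb E\sum_i\eta_is_i\le2(d+1)$. Here $s_i$ is the sensitivity of point $i$, and $\eta_i$ is the least error with which its label can be predicted from the other labels. For independent labels the factor 2 disappears (Theorem 7).
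- **Coresets.** Under noise of rate $\eta$, a sample drawn from the features alone is a coreset. Its size does not depend on $n$, on the scale of the data, or on the regularization (Theorem 10).
- **Optimality.** We prove lower bounds on the total sensitivity, on the number of labels read, and on the size of any coreset (Section 6).

## 2 Related Work

Relative-error approximation of the hinge loss requires $\Omega(n)$ space even in constant dimension [3]. The successor of [1] gives coresets whose size depends on the data and on the optimal objective value [2]. The bounds of Curtin et al. [4] and the optimal dimension-free bounds of Alishahi et al. [5] rely on regularization. They grow at least linearly in $Cn$ for the objective below, so they give no compression for constant $C$.

The closest work uses the complexity measure of Munteanu et al. [6],
$$\mu=\sup_w\frac{\sum_i(y_i\langle w,x_i\rangle)_+}{\sum_i(-y_i\langle w,x_i\rangle)_+},\qquad t_+=\max\{t,0\}.$$
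Mai, Musco and Rao [7] obtain label-independent hinge coresets of size $\tilde O(\mu^2d/\varepsilon^2)$. Munteanu and Omlor [8] obtain $O(\mu d\varepsilon^{-2}\log^2d\,\log(\mu d/\varepsilon))$ for the ReLU loss at constant failure probability, and a similar bound for the logistic loss. These results do not answer our question, because noise does not bound $\mu$. For the points $x_i=R^{-i}$ on a line, every labeling of every nonempty subset has $\mu\ge R-1$. Our analysis also improves these hinge and ReLU bounds when $\mu$ is bounded (Corollary 11). Lee and Barber [9] show that corrupted labels act as a regularizer, in a statistical setting with assumptions on the feature distribution.

Our sensitivity bound is a weighted form of the one-inclusion density theorem [10] for halfspaces, and its proof follows Haussler's shifting argument [11]. The link between random signs and random deletions appears in Lawrence's lopsided sets [12] and, for graph orientations, in work of McDiarmid [13] and of Kozma and Moran [14]. Our sampling scores are capped $\ell_1$ Lewis weights [15, 16]. The idea of shrinking a few rows to make all scores small is from Cohen et al. [17].

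## 3 Problem Definition

### 3.1 Soft-margin SVM

The input consists of points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{+1,-1\}$. For $C>0$, let
$$h_i(w)=(1-y_i\langle w,x_i\rangle)_+,\qquad L(w)=\sum_ih_i(w),\qquad f(w)=|w|^2+CL(w),$$
where $|\cdot|$ is the Euclidean norm. A bias term can be modeled by a constant feature. We put $D=d+1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.2 Coresets

We use the definitions of [1], with the query set enlarged to all of $\mathbb R^d$.

**Definition 1 ($\varepsilon$-coreset).** For $S\subseteq[n]$ and weights $u_i\ge0$, let $\hat L=\sum_{i\in S}u_ih_i$ and $\hat f(w)=|w|^2+C\hat L(w)$. The pair $(S,u)$ is an $\varepsilon$-coreset if $|\hat f-f|\le\varepsilon f$ on $\mathbb R^d$.

**Definition 2 (Sensitivity).** The sensitivity of point $i$ is
$$s_i=\sup_{w\in\mathbb R^d}\frac{|w|^2/n+Ch_i(w)}{f(w)}.$$

Since $h_i(0)/L(0)=1/n$, we have $s_i\le\sup_wh_i(w)/L(w)$, where $0/0=0$.

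## 4 Analysis

We first bound the total sensitivity by converting random labels into random deletions. The sensitivities depend on the labels, so we then construct scores that depend only on the features. Finally we prove a concentration lemma and apply it twice, to the noise and to the sample.

### 4.1 Preliminaries

**Assumption 3 (Label Noise).** Let $0<\eta\le1/2$. The features are fixed and arbitrary. Independent marks $\xi_i\in\{+1,-1,*\}$ are drawn with probabilities $\eta,\eta,1-2\eta$. If $\xi_i\ne*$, then $y_i=\xi_i$. The other labels are chosen by an adversary who sees all the marks, but not the algorithm's coins.

This includes all independent labels that take each value with probability at least $\eta$. In particular, it includes any ground truth flipped at rate $\eta$.

Below, $g$ is a standard Gaussian vector and $\sigma$ is a vector of independent uniform signs.

**Theorem 4 (Standard Tools).**

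(a) *Majorizing measures [18].* Every bounded $K\subset\mathbb R^D$ has partitions $\mathcal A_k$, $k\ge0$, with at most $2^{2^k}$ cells, such that for all $z\in K$,
$$\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(z)\lesssim\mathbb E\sup_{z'\in K}\langle g,z'\rangle.$$
Here $\mathcal A_k(z)$ is the cell containing $z$.

(b) *Dual Sudakov inequality [19].* For any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by $2^{2^k}$ balls of $\|\cdot\|_*$-radius $O(2^{-k/2}\mathbb E\|g\|_*)$.

(c) *Generic chaining [18].* If $V,V_k\subset\mathbb R^n$ and $|V_k|\le2^{2^{k+1}}$, then
$$\mathbb E\sup_{\tau\in V}|\langle\sigma,\tau\rangle|\lesssim\sup_{\tau\in V}\Big(|\tau|+\sum_{k\ge0}2^{k/2}\operatorname{dist}(\tau,V_k)\Big).$$

(d) *Talagrand's inequality [20].* Let $Z=\sup_z|\sum_i(X_i(z)-\mathbb EX_i(z))|$ for independent separable processes with $|X_i(z)|\le b$ and $\sum_i\operatorname{Var}X_i(z)\le s^2$. With probability at least $1-\delta$,
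$$Z\lesssim\mathbb EZ+s\sqrt{\log(1/\delta)}+b\log(1/\delta).$$

### 4.2 Sensitivity Upper Bound

Give each point one of four states: positive $(+)$, negative $(-)$, deleted $(\circ)$, or two-sided $(\bullet)$. The corresponding losses are
$$\varphi_+(t)=(-t)_+,\qquad\varphi_-(t)=t_+,\qquad\varphi_\circ(t)=0,\qquad\varphi_\bullet(t)=|t|.$$

**Lemma 5 (Flipping and Deleting).** Let $H:\mathbb R^D\to[0,\infty]$ be convex, let $t$ be a linear form, and put $m(\omega)=\inf_v[H(v)+\varphi_\omega(t(v))]$. Then
$$\min\{m(+),m(-)\}=m(\circ),\qquad\max\{m(+),m(-)\}=m(\bullet).$$

*Proof.* The first identity holds because $\min\{\varphi_+,\varphi_-\}=0$. Also $m(\pm)\le m(\bullet)$. Let $c>\max\{m(+),m(-)\}$, and choose $v,v'$ with
$$H(v)+t(v)_+<c,\qquad H(v')+(-t(v'))_+<c.$$
If $t(v)\ge0$ or $t(v')\le0$, that point shows $m(\bullet)<c$. Otherwise $t$ vanishes at a point of the segment $[v,v']$, and $H<c$ there by convexity. ∎

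Let $\bar x_i=(1,x_i)$. For a vector of states $\omega$ and a sign $b$, define
$$\psi_i^b(\omega)=\Big(1+\inf\Big\{\sum_{j\ne i}\varphi_{\omega_j}(\langle\bar x_j,v\rangle):\langle\bar x_i,v\rangle=-b\Big\}\Big)^{-1}.$$
This quantity does not depend on $\omega_i$, and deleting points can only increase it. Moreover,
$$s_i\le\psi_i^{y_i}(y).\tag{1}$$
To see this, take $w$ with $h_i(w)>0$ and put $v=(-y_i,w)$. Then $\langle\bar x_i,v\rangle=-y_ih_i(w)$, and
$$\varphi_{y_j}(\langle\bar x_j,v\rangle)=(y_iy_j-y_j\langle w,x_j\rangle)_+\le h_j(w).$$
So $v/h_i(w)$ is feasible and gives $\psi_i^{y_i}(y)\ge h_i(w)/L(w)$.

An *$i$-edge* of a family of state vectors is a pair of members that differ only in coordinate $i$. The function $\psi_i^b$ has the same value at its two ends.

**Lemma 6 (Weighted Density).** Fix signs $b_1,\dots,b_n$, and give every $i$-edge the weight $\psi_i^{b_i}$. The edges of any family $\mathcal C\subseteq\{+,-\}^n$ have total weight at most $D|\mathcal C|$.

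*Proof.* For $j=1,\dots,n$ in turn, group the members of the current family by their coordinates other than $j$. In a group of two, replace the $j$th states by $\circ$ and $\bullet$. In a group of one, replace the $j$th state by $\circ$. This preserves the size of the family, its $j$-edges, and their weights.

Now let $i\ne j$, and fix all coordinates other than $i$ and $j$. The weight of an $i$-edge is then a function $\psi(\omega_j)$. Apply Lemma 5, with $H$ equal to the sum of the remaining losses on the constraint hyperplane and to $+\infty$ elsewhere. It gives
$$\psi(\circ)=\max\{\psi(+),\psi(-)\},\qquad\psi(\bullet)=\min\{\psi(+),\psi(-)\}.$$
If there were two $i$-edges, there are still two, with the same total weight. If there was one, the groups for both values of $\omega_i$ are nonempty. There is then a new $i$-edge with $\omega_j=\circ$, which is at least as heavy. Hence the total weight never decreases.

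At the end, each member is described by the set $T=\{j:\omega_j=\bullet\}$. Charge each $i$-edge to its end with $i\in T$. Its weight is
$$\sup_v\frac{|\langle\bar x_i,v\rangle|}{\sum_{j\in T}|\langle\bar x_j,v\rangle|}.$$
These $\ell_1$ sensitivities are known to sum to at most $D$. Indeed, take any vectors $v_i$ with $\sum_{j\in T}|\langle\bar x_j,v_i\rangle|=1$ and $\langle\bar x_i,v_i\rangle\ge0$. The matrix $(\langle\bar x_j,v_i\rangle)_{i,j\in T}$ has rank at most $D$ and spectral radius at most 1, so its trace is at most $D$. Thus each member is charged at most $D$. ∎

If $\mathcal C$ consists of separable labelings, every edge has weight 1, and we recover the bound of [10] for halfspaces. Lemma 6 also applies to families of arbitrarily large VC dimension.

**Theorem 7 (Total Sensitivity).** Let the features be arbitrary, let $y$ have any distribution, and put $\eta_i=\min_{b}\Pr[y_i=b\mid y_j,\ j\ne i]$.

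(a) In all cases, $\mathbb E\sum_i\eta_is_i\le2D$.

(b) If the labels are independent, then $\sum_i\eta_i\,\mathbb Es_i\le D$. For flips of rate $\eta\le 1/2$, this gives $\mathbb E\sum_is_i\le D/\eta$.

(c) Under Assumption 3, $\mathbb E\sum_is_i\le2D/\eta$.

*Proof.* Let $p$ be the law of $y$, and let $\mathcal C_\theta=\{y:p(y)>\theta\}$. An edge $\{y,y'\}$ of the cube lies in $\mathcal C_\theta$ exactly when $\theta<\min\{p(y),p(y')\}$. For any signs $b_i$, Lemma 6 therefore gives
$$\sum_i\mathbb E[\eta_i\psi_i^{b_i}]=\sum_i\sum_{i\text{-edges }\{y,y'\}}\min\{p(y),p(y')\}\,\psi_i^{b_i}(y)\le D\int_0^\infty|\mathcal C_\theta|\,d\theta=D.\tag{2}$$

Part (a) follows from (2) and $s_i\le\psi_i^++\psi_i^-$.

In (b), $\eta_i$ is constant and $\psi_i^\pm$ are independent of $y_i$. So (1) gives $\mathbb Es_i\le\max_b\mathbb E\psi_i^b$. Take $b_i$ to be the maximizer in (2).

For (c), let $J=\{i:\xi_i\ne*\}$, and obtain $\omega$ from $\xi$ by replacing $*$ with $\circ$. Then $s_i\le\chi_i:=\psi_i^+(\omega)+\psi_i^-(\omega)$. Given $J$, the labels in $J$ are uniform. Applying (2) to the points of $J$ gives $\mathbb E\sum_{i\in J}\chi_i\le4D$. The event $i\in J$ has probability $2\eta$ and is independent of $\chi_i$. Hence $2\eta\sum_i\mathbb E\chi_i\le4D$. ∎

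### 4.3 Label-Independent Scores

Let $a_i^\pm=(1,\mp x_i)$. Extend the losses homogeneously to $v=(v_0,w)$ with $v_0\ge0$:
$$L(v)=\sum_i\langle a_i^{y_i},v\rangle_+,\qquad\hat L(v)=\sum_{i\in S}u_i\langle a_i^{y_i},v\rangle_+.$$
The hinge loss is the case $v_0=1$, and the ReLU loss is the case $v_0=0$.

The coordinate hyperplanes and the hyperplanes $\langle a_i^\pm,v\rangle=0$ divide $\{v_0\ge0\}$ into finitely many pointed cones. Fix $\zeta>0$ such that on every extreme ray of these cones,
$$\langle a_i^\pm,v\rangle\ne0\quad\Longrightarrow\quad|\langle a_i^\pm,v\rangle|\ge\zeta\|v\|_1.\tag{3}$$
The value of $\zeta$ will affect only the running time.

Fix $\kappa>0$. Let $M$ be positive definite and block diagonal, with blocks of sizes 1 and $d$. Put
$$r_i=|M^{-1/2}a_i^\pm|,\qquad\lambda_i=\min\{1,\kappa/r_i\},\qquad\Psi(M)=\zeta^2I+\sum_{i,\pm}\frac{\lambda_i}{r_i}\,a_i^\pm(a_i^\pm)^T.\tag{4}$$
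The block structure makes $r_i$ independent of the sign, and $\Psi(M)$ has the same structure.

**Lemma 8 (Scores).** There is such a matrix $M\succeq\zeta^2I$ with $M/2\preceq\Psi(M)\preceq M$. For this $M$, let
$$N(v)=\zeta\|v\|_1+\sum_{i,\pm}\lambda_i|\langle a_i^\pm,v\rangle|,\qquad K_0=\{M^{1/2}v:N(v)\le1\}.$$
Then $\sum_i\lambda_ir_i\le D/2$, every $z\in K_0$ has $|z|\le2$, and $\mathbb E\sup_{z\in K_0}\langle g,z\rangle\lesssim\sqrt{\log D}$.

*Proof.* The map $\Psi$ is monotone, since $\lambda_i/r_i$ decreases with $r_i$. Let $m_0=\zeta+2\sum_i|\bar x_i|$. Then
$$\Psi(m_0^2I)\preceq(\zeta^2+m_0(m_0-\zeta))I\preceq m_0^2I.$$
So the iterates of $\Psi$ from $m_0^2I$ decrease, and they stay above $\zeta^2I$. Each step with $\Psi(M)\not\succeq M/2$ at least halves the determinant. The required $M$ is thus reached within $2D\log_2(m_0/\zeta)$ steps. For this $M$,
$$2\sum_i\lambda_ir_i\le\operatorname{tr}(M^{-1}\Psi(M))\le D.$$

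List the vectors $M^{-1/2}a_i^\pm/r_i$ with weights $\lambda_ir_i$, together with the $D$ vectors $\zeta M^{-1/2}e_k$ with weights 1. Call them $\hat a_l$, with weights $\nu_l$. Then $|\hat a_l|\le1$ and $\sum_l\nu_l\le2D$. For $z=M^{1/2}v$,
$$N(v)=\sum_l\nu_l|\langle\hat a_l,z\rangle|,\qquad\Sigma:=\sum_l\nu_l\hat a_l\hat a_l^T=M^{-1/2}\Psi(M)M^{-1/2}\succeq I/2.$$
Hence $|z|^2/2\le z^T\Sigma z\le|z|N(v)$, which gives $|z|\le2$ on $K_0$.

The Gaussians $g_l=\langle\Sigma^{-1}g,\hat a_l\rangle$ have variance at most 4. For $z\in K_0$ and $t>0$,
$$\langle g,z\rangle=\sum_l\nu_lg_l\langle\hat a_l,z\rangle\le t+2\sum_l\nu_l(|g_l|-t)_+.$$
Take $t=\sqrt{8\log(2D)}$, for which $\mathbb E(|g_l|-t)_+\lesssim1/D$. ∎

### 4.4 Coreset Size

The contraction principle would replace positive parts by linear forms and lead to a factor $\eta^{-2}$. The next lemma uses the small total mass of the positive parts to avoid this loss.

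**Lemma 9 (One-Sided Concentration).** Let $K\subseteq\{z:|z|\le2\}$ satisfy $\mathbb E\sup_K\langle g,z\rangle\le W$, where $W\ge1$. Let $c_1,\dots,c_n$ be independent random vectors, each taking finitely many values, such that
$$|c_i|\le\beta,\qquad\sum_i\mathbb E|c_i|\le\Lambda,\qquad\sup_{z\in K}\sum_i\mathbb E\langle c_i,z\rangle_+\le1,$$
where $\Lambda\ge2$. Let $\alpha,\delta\in(0,1)$. If $\beta\le c\alpha^2/\big(W\sqrt{\log(W\Lambda)}+\log(1/\delta)\big)$ for a small absolute constant $c$, then with probability at least $1-\delta$,
$$Z:=\sup_{z\in K}\Big|\sum_i\big(\langle c_i,z\rangle_+-\mathbb E\langle c_i,z\rangle_+\big)\Big|\le\alpha.$$

*Proof.* Put $q=2\log_2(W\Lambda)\ge2$ and $\Gamma=\beta W\sqrt q$. Fix the values of the $c_i$, and discard those that are zero. Define
$$A=\sum_i|c_i|,\qquad\tau(z)=(\langle c_i,z\rangle_+)_i,\qquad H=\sup_K\|\tau(z)\|_1\le1+Z.$$

*Nets.* The seminorm given by
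$$\|z\|_*^q=\sum_i\frac{|c_i|}{A}\Big|\Big\langle\frac{c_i}{|c_i|},z\Big\rangle\Big|^q$$
has $\mathbb E\|g\|_*\le\sqrt q$. Cover each cell from Theorem 4(a) using Theorem 4(b). For each $k$, this gives at most $2^{2^{k+1}}$ pairs $(z',\rho)$ of a center and a radius. Every $z\in K$ has a pair with $\|z-z'\|_*\le\rho=\rho_k(z)$, and
$$\sum_k2^k\rho_k(z)\lesssim W\sqrt q.\tag{5}$$
Let $V_k$ consist of the vectors $\big((\langle c_i,z'\rangle-2\rho|c_i|)_+\big)_i$ over these pairs.

*Error at one level.* Compare $\tau(z)$ with the vector of its pair, and put $\Delta_i=|\langle c_i,z-z'\rangle|/|c_i|$. If $\Delta_i\le2\rho$, then
$$\langle c_i,z\rangle-4\beta\rho\le\langle c_i,z'\rangle-2\rho|c_i|\le\langle c_i,z\rangle.$$
The error in coordinate $i$ is then at most $\min\{\tau_i,4\beta\rho\}$. If $\Delta_i>2\rho$, the error is at most $2|c_i|\Delta_i$. The squares of these latter errors sum to at most
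$$4\beta(2\rho)^{2-q}\sum_i|c_i|\Delta_i^q\le16\beta A\rho^22^{-q}.$$
(There are no such coordinates if $\rho=0$.) Therefore
$$\operatorname{dist}(\tau(z),V_k)\le\Big(\sum_i\min\{\tau_i,4\beta\rho_k\}^2\Big)^{1/2}+4\rho_k\sqrt{\beta A2^{-q}}.\tag{6}$$

*Summing the levels.* Put $\theta_k=4\beta\sum_{l\ge k}(3/2)^{l-k}\rho_l$. Then $\theta_k\ge4\beta\rho_k$ and $\theta_{k+1}\le\frac23\theta_k$, while (5) gives $\sum_k2^k\theta_k\lesssim\Gamma$. Omit the levels with $\theta_k=0$. For any $t\ge0$, splitting at $\theta_k=t$ into two geometric series gives
$$\sum_k\min\{t,\theta_k\}^2/\theta_k\le6t.$$
By the Cauchy–Schwarz inequality,
$$\sum_k2^{k/2}\Big(\sum_i\min\{\tau_i,\theta_k\}^2\Big)^{1/2}\le\Big(\sum_k2^k\theta_k\Big)^{1/2}\Big(6\sum_i\tau_i\Big)^{1/2}\lesssim\sqrt{\Gamma H}.$$
By (5), the last terms of (6), weighted by $2^{k/2}$, contribute $O(W\sqrt{q\beta A2^{-q}})$. This is $O(\sqrt{\Gamma A/\Lambda})$, because $\sqrt q\,2^{-q}\le2^{-q/2}=1/(W\Lambda)$. Also $|\tau(z)|^2\le2\beta H\le2\Gamma H$. Theorem 4(c) now gives
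$$\mathbb E_\sigma\sup_K|\langle\sigma,\tau(z)\rangle|\lesssim\sqrt{\Gamma(H+A/\Lambda)}.$$

Symmetrization and Jensen's inequality yield $\mathbb EZ\lesssim\sqrt{\Gamma(2+\mathbb EZ)}$, so $\mathbb EZ\lesssim\sqrt\Gamma+\Gamma$. The summands lie in $[0,2\beta]$, and their variances sum to at most $2\beta$. Theorem 4(d) completes the proof. ∎

**Theorem 10 (Coresets under Label Noise).** Let $\varepsilon,\delta\in(0,1)$, and put
$$\ell=\sqrt{\log D\cdot\log(D/\eta)}+\log(1/\delta),\qquad\kappa=c\,\eta\varepsilon^2/\ell,$$
where $c$ is a small absolute constant. Take the scores $r_i$ from Lemma 8. Keep each point independently with probability $\pi_i=\min\{1,r_i/\kappa\}$, and give it weight $1/\pi_i$. Under Assumption 3, with probability at least $1-\delta$,
$$|S|\le\frac D\kappa=O\Big(\frac{d\,\ell}{\eta\varepsilon^2}\Big)\qquad\text{and}\qquad|\hat L(v)-L(v)|\le\varepsilon L(v)\quad\text{whenever }v_0\ge0.$$
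In particular, $(S,u)$ is an $\varepsilon$-coreset for all $C>0$ simultaneously.

*Proof.* Since $\pi_i=\lambda_ir_i/\kappa$, we have $\mathbb E|S|\le D/(2\kappa)$. By Chernoff's bound, the size bound fails with probability at most $e^{-D/(6\kappa)}\le\delta/3$.

Write $z=M^{1/2}v$ and $G(v)=L(v)+\zeta\|v\|_1$, always with $v_0\ge0$. We apply Lemma 9 twice, with $W=O(\sqrt{\log D})$, $\beta=4\kappa/\eta$, $\Lambda=2D/\eta$, and failure probability $\delta/3$.

*The noise.* Let $c_i=(\lambda_i/\eta)M^{-1/2}a_i^{\xi_i}$ if $\xi_i\ne*$, and $c_i=0$ otherwise. Then $|c_i|\le\kappa/\eta$ and $\sum_i\mathbb E|c_i|\le D$. Since $t_+=(|t|+t)/2$ and $\langle a_i^++a_i^-,v\rangle=2v_0\ge0$,
$$\tfrac12\big(N(v)-\zeta\|v\|_1\big)\le\sum_i\mathbb E\langle c_i,z\rangle_+\le N(v).$$
Apply Lemma 9 with $\alpha=1/4$ to the part of $K_0$ where $v_0\ge0$. Whatever the adversary does, $L(v)\ge\eta\sum_i\langle c_i,z\rangle_+$. By homogeneity, we obtain
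$$G(v)\ge\tfrac\eta4N(v)\qquad\text{whenever }v_0\ge0.\tag{7}$$

*The sample.* Fix labels that satisfy (7). Then the set $K=\{M^{1/2}v:v_0\ge0,\ G(v)\le\eta/4\}$ lies in $K_0$. Points with $\pi_i=1$ cause no error. For the others, $\lambda_i=1$, and we put
$$c_i=\frac4\eta\cdot\frac{\mathbf 1[i\in S]}{\pi_i}\,M^{-1/2}a_i^{y_i}.$$
Then $|c_i|\le4\kappa/\eta$ and $\sum_i\mathbb E|c_i|\le2D/\eta$. On $K$ we also have $\sum_i\mathbb E\langle c_i,z\rangle_+\le4L(v)/\eta\le1$. Lemma 9 with $\alpha=\varepsilon/2$ and homogeneity give $|\hat L-L|\le\frac\varepsilon2G$.

*Removing $\zeta$.* Let $v$ lie on one of the extreme rays in (3). If $L(v)=0$, every summand vanishes, so $\hat L(v)=0$. Otherwise $L(v)\ge\zeta\|v\|_1$, so $G(v)\le2L(v)$. In both cases $|\hat L(v)-L(v)|\le\varepsilon L(v)$. Both $L$ and $\hat L$ are linear on each cone, so the inequality extends from the extreme rays to the whole cone. ∎

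The noise entered only through (7), which gives a consequence for fixed labels.

**Corollary 11 (Bounded Complexity).** Fix any labeling of complexity at most $\mu$, where $\mu\ge1$. The conclusion of Theorem 10 holds with $\eta=1/(3\mu)$. Thus label-independent sampling gives hinge and ReLU coresets of size
$$O\Big(\frac{\mu d}{\varepsilon^2}\big(\sqrt{\log D\cdot\log(\mu D)}+\log(1/\delta)\big)\Big).$$

*Proof.* Put $t_i=\langle w,x_i\rangle$. For $v_0\ge0$, we have $\sum_i|t_i|\le(1+\mu)L(v)$ and $nv_0\le L(v)+\sum_i|t_i|$. Therefore
$$N(v)-\zeta\|v\|_1\le2nv_0+2\sum_i|t_i|\le10\mu L(v),$$
which implies (7). ∎

## 5 Method

**Algorithm 1: NoisyCoreset**$(x_1,\dots,x_n,\eta,\varepsilon,\delta)$

1. Choose $\kappa$ as in Theorem 10 and $\zeta$ as in (3).
2. Set $M\leftarrow m_0^2I$, where $m_0=\zeta+2\sum_i|\bar x_i|$.
3. While $\Psi(M)\not\succeq M/2$, set $M\leftarrow\Psi(M)$.
4. Compute $r_i$ from (4), and set $\pi_i\leftarrow\min\{1,r_i/\kappa\}$.
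5. Put each $i$ in $S$ independently with probability $\pi_i$. Report failure if $|S|>D/\kappa$.
6. Read the labels of $S$, and return $S$ with weights $u_i=1/\pi_i$.

Up to a factor $\sqrt2$, the score $r_i$ is a constant plus a norm of $x_i$, as in [1]. Here the norm is adapted to the data. The cap $\lambda_i$ stops a few large points from determining that norm. For example, when $x_i=R^{-i}$, all true labels agree and $R$ is large, a coreset for $L$ needs the first flipped point. That point has index about $1/\eta$, while ordinary Lewis weights concentrate on $x_1$.

Each iteration takes $O(nd^2+d^3)$ arithmetic operations and square roots. Suppose all coordinates are multiples of $2^{-B}$ and have magnitude at most $2^B$. By Cramer's rule, each ray in (3) has an integer generator with $\|v\|_1\le D!\,4^{Bd}$. Its nonzero inner products with the $a_i^\pm$ have magnitude at least $2^{-B}$. Hence $\zeta=1/(D!\,4^{BD})$ suffices, and there are $O(d^2(B+\log D)+d\log n)$ iterations.

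## 6 Results

We now show, on three explicit data sets, how close these bounds are to optimal. Throughout, $C>0$ is arbitrary and fixed.

### 6.1 Geometric Dataset

**Proposition 12.** Under independent flips of rate $\eta$, the supremum of $\mathbb E\sum_is_i$ over point sets in $\mathbb R^d$ is at least $\lfloor d/2\rfloor/(\eta(1-\eta))$.

For large $d$, Theorem 7(b) is therefore tight up to the factor $2(1-\eta)$, which equals 1 at $\eta=1/2$.

*Proof.* In each of $\lfloor d/2\rfloor$ orthogonal coordinate planes, take $x_j=R^{m+1-j}(1,j)$ for $j\le m$, with true label $+1$.

Suppose the sequence $(y_1,\dots,y_{j-1},-y_j)$ in some plane changes sign at most once. Then some $w$ in that plane, independent of $R$, strictly realizes these signs. As $R\to\infty$, the earlier points have zero loss at $w$, and $h_j(w)$ dominates all other terms of $f(w)$. So $s_j\to1$.

The condition holds for every index in the first run of equal labels, and for the first indices of the second and third runs. As $m\to\infty$, the expected number of these indices in each plane tends to
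$$\frac{1-\eta}\eta+\frac\eta{1-\eta}+2=\frac1{\eta(1-\eta)}.\qquad∎$$

### 6.2 Coin Dataset

**Theorem 13 (Labels).** Let $\eta\le1/4$, $\varepsilon\le1/8$ and $\delta\le10^{-4}$. Consider an algorithm that sees the features, adaptively reads at most $m$ labels, and outputs an arbitrary function $\hat f$. Suppose $|\hat f-f|\le\varepsilon f$ on $\mathbb R^d$ with probability at least $1-\delta$ whenever the labels are independent and satisfy Assumption 3. Then
$$m\gtrsim\frac d{\eta\varepsilon^2}\log\frac d\delta.$$

This matches Theorem 10 whenever $\eta\ge(\delta/d)^{O(1)}$. For smaller $\eta$, the gap is at most $O(\sqrt{\log(1/\eta)})$.

*Proof.* Take $n_0$ copies of each basis vector $e_k$. Draw $p_k$ independently and uniformly from $\{\eta,(1+8\varepsilon)\eta\}$. Label each copy of $e_k$ negatively with probability $p_k$. As $n_0\to\infty$,
$$\frac{f((d/\eta)e_k)}{Cn_0}\to d-1+p_k(1+d/\eta).$$
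The two possible limits have ratio greater than $1+4\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. For large $n_0$, the output therefore identifies all the $p_k$ with probability at least $1-2\delta$.

Let $X_k$ be the log-likelihood ratio of the labels read in group $k$, for the true rate against the other rate. Each label contributes a Kullback–Leibler divergence of $O(\eta\varepsilon^2)$, so $\sum_k\mathbb EX_k\lesssim m\eta\varepsilon^2$. Also $\mathbb E(-X_k)_+\le\mathbb Ee^{-X_k}=1$. Hence
$$\mathbb E\,\frac1d\sum_k|X_k|\le Q:=2+O(m\eta\varepsilon^2/d).$$

Given the algorithm's coins and observations, the $p_k$ are independent. The less likely value of $p_k$ has posterior probability $1/(1+e^{|X_k|})\ge e^{-|X_k|}/2$. With probability at least $1/2$, the average of the $|X_k|$ is at most $2Q$. On this event, by convexity, any guess is entirely correct with conditional probability at most $\exp(-de^{-2Q}/2)$. Thus
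$$2\delta\ge\tfrac12\big(1-\exp(-de^{-2Q}/2)\big).$$
This forces $de^{-2Q}\le16\delta$. The claim follows because $4+\log16\le\frac34\log(d/\delta)$. ∎

### 6.3 Graph Dataset

Reading every label does not remove the leading term.

**Theorem 14 (Size).** Let $\eta\le1/2$, let $\varepsilon$ be at most a small absolute constant, and let $d\ge1/(\eta\varepsilon^2)$ be even. There is a data set for which, after independent flips of rate $\eta$, with probability at least $0.99$ every $\varepsilon$-coreset has $\Omega(d/(\eta\varepsilon^2))$ points.

*Proof.* Let $k=\lfloor c_1/(\eta\varepsilon^2)\rfloor$ for a small constant $c_1\le1/2$. Since $\varepsilon$ is small, we may assume $\eta k\ge1$. Take a $k$-regular bipartite graph whose sides $U,V$ split $[d]$ equally. For each edge $jl$, take $n_0$ copies of $-(e_j+e_l)$ with true label $+1$. For large $n_0$, with probability at least $0.99$, every edge has at least $n_0/3$ positive and at most $2\eta n_0$ negative copies.

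For $A\subseteq U$ and $B\subseteq V$, let $w_{A,B}$ equal 0 on $A\cup B$ and $-1$ elsewhere. At this query, a positive copy of $jl$ has loss $\mathbf 1[j\in A,\ l\in B]$. A negative copy has loss $1-w_j-w_l\in[1,3]$, which is affine in $w$.

Given a coreset, let $\beta_{jl}$ be its total weight on the positive copies of $jl$, minus the number of those copies. Put $\beta_{jl}=0$ for non-edges. Take the alternating sum of $\hat L-L$ over the queries for $(A,B)$, $(A,\emptyset)$, $(\emptyset,B)$ and $(\emptyset,\emptyset)$. The affine terms cancel, leaving $\sum_{j\in A,\,l\in B}\beta_{jl}$. For large $n_0$, each of the four queries has $f/C\le n_0k(|A|+4\eta d)$. Choosing $B$ according to the signs of the inner sums gives
$$\sum_{l\in V}\Big|\sum_{j\in A}\beta_{jl}\Big|\le8\varepsilon n_0k(|A|+4\eta d).\tag{8}$$

Suppose $|S|<kd/8$. Then at least $d/4$ vertices $l\in V$ each have at least $k/2$ edges absent from $S$. On those edges $|\beta_{jl}|\ge n_0/3$. Let $A$ contain each vertex of $U$ independently with probability $\eta$. For each such $l$, symmetrization and Khintchine's inequality give
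$$\mathbb E\Big|\sum_{j\in A}\beta_{jl}\Big|\gtrsim n_0\,\mathbb E\sqrt{\operatorname{Bin}\big(\lceil k/2\rceil,\,2\eta(1-\eta)\big)}\gtrsim n_0\sqrt{\eta k}.$$
Taking expectations in (8) yields $\sqrt{\eta k}\lesssim\varepsilon\eta k$. For small $c_1$, this contradicts the choice of $k$. ∎

## 7 Conclusion

Label noise can replace all three assumptions of [1]: normalization, centering, and the restricted query space. It bounds the expected total sensitivity by $O(d/\eta)$, and it yields coresets for all classifiers whose size is independent of $n$.

Three gaps remain. The best constant in Theorem 7(b) is open for $\eta<1/2$. The label bounds differ by up to $\sqrt{\log(1/\eta)}$ at very small noise rates. Finally, in the range of Theorem 14, we do not know whether a coreset that reads all the labels can avoid the logarithmic factor in Theorem 10.
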